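# Exact rates of smoothing for a continuous-time Markowitz problem with taxes and bankruptcy prohibition

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex and differentiable wealth equation, the dual method describes the optimal mean-variance portfolio by a forward-backward stochastic differential equation. We ask what is lost when a nondifferentiable equation is brought within its scope by smoothing at scale $\varepsilon$. For convex Lipschitz equations with a Slater condition, the $L^2$ error of the optimal terminal wealth is $O(\sqrt\varepsilon)$. We show that the exponent $1/2$ cannot be improved. In a Black–Scholes market with one stock, zero interest and a tax on gains, every convex local smoothing of the tax with curvature $O(1/\varepsilon)$ gives an error of exact order $\sqrt\varepsilon/\log(1/\varepsilon)$. The error of the adjoint process has exact order $1/\sqrt{\log(1/\varepsilon)}$. Without bankruptcy prohibition, the error of the terminal wealth is $O(\varepsilon)$.

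## 1 Introduction

Bielecki et al. [2] solved the continuous-time Markowitz problem with bankruptcy prohibition for linear wealth equations. Ji [8] extended their dual method to convex wealth equations. When the equation is differentiable, he characterized the optimum by a forward-backward stochastic differential equation (FBSDE), to which PDE and numerical methods can be applied. Taxes and a higher borrowing rate destroy differentiability. For these models [8] gives only a sufficient condition, and leaves open how to solve the resulting FBSDE with discontinuous coefficients.

Later papers solved particular nonsmooth models without bankruptcy prohibition. Fu, Lari-Lavassani and Li [7] treated the borrowing rate. Ji and Shi [10] and Ji, Jin and Shi [9] treated a class of models that includes taxes. Li and Xu [12] combined bankruptcy prohibition with cone constraints, and Backhoff and Silva [1] studied the sensitivity of the optimal value for linear dynamics. The general way to apply [8] to a nonsmooth model is to round off the kink at a small scale $\varepsilon$. We know of no earlier lower bound for the error of this procedure.

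We determine this error for the tax model of [8, Example 4.4], with one stock, a constant positive risk premium, zero interest and a mean level above the initial wealth. The smoothing may be any smooth convex function that agrees with the tax function outside $[-\varepsilon,\varepsilon]$ and has second derivative $O(1/\varepsilon)$. With $L=\log(1/\varepsilon)$, Theorem 4.5 gives matching upper and lower bounds:

| Quantity | Exact order of the error |
|---|---|
| terminal wealth in $L^m$, $1<m<\infty$ | $\varepsilon^{1/m}/L$ |
| portfolio in $L^2(dt\otimes dP)$ | $\sqrt\varepsilon/L$ |
| adjoint process at time $T$ in $L^m$, $1<m<\infty$ | $1/\sqrt L$ |
| minimal variance | $\varepsilon/L$ |

These rates hold although the optimal portfolio of the nonsmooth problem never touches the kink before time $T$. A nearly bankrupt investor holds a position smaller than $\varepsilon$, and so meets the wrong marginal tax rate. The investor recovers with probability of order $\varepsilon$, and then ends with an error of order $1/L$.

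Two upper bounds complete the picture. First, for every convex Lipschitz equation with a Slater condition, the $L^2$ error is $O(\sqrt\varepsilon)$. This is the usual quadratic growth argument of perturbation theory [3]. For mollifications of positively homogeneous equations, we refine it to exclude a lower bound of order $\sqrt{\varepsilon/L}$. Second, if bankruptcy is allowed, the error in the tax model with zero interest is $O(\varepsilon)$, even for a random risk premium that is bounded and bounded away from zero. So the slow convergence is caused by the state constraint.

Section 2 sets up the problem and recalls what we need from [8]. Section 3 proves the two upper bounds, and Section 4 proves the exact rates. Section 5 discusses their scope. The appendices contain the parabolic estimates.

## 2 Problem formulation

We work with a $d$-dimensional Brownian motion $W$ on $[0,T]$ and its augmented filtration $\{\mathcal F_t\}$. The norm of $L^m(\Omega,\mathcal F_T,P)$ is $\|\cdot\|_m$. The space $M^2$ consists of the progressively measurable processes with $\|Z\|^2=E\int_0^T|Z(t)|^2dt<\infty$. We use the standard existence, comparison and stability theorems for backward equations (BSDEs) with Lipschitz generators [5].

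### 2.1 The wealth process

The wealth $X$ and the portfolio $Z$, measured in units of volatility, satisfy
$$-dX(t)=f(X(t),Z(t),t)\,dt-Z(t)'dW(t).\tag{2.1}$$
The progressively measurable generator $f$ is subject to the following conditions.

(H1) $f$ is uniformly Lipschitz in $(X,Z)$.

(H2) $f(0,0,\cdot)\in M^2$.

(H3) $f$ is convex in $(X,Z)$.

(H4) $f(0,0,t)\ge0$.

**Example 2.1** (Taxes [6, 8]). Let the interest rate be zero, let $\theta(\cdot)$ be a bounded predictable risk premium, and let $\alpha\in(0,1)$ be the tax rate. Then
$$f(Z,t)=-\theta(t)'Z+\alpha(\theta(t)'Z)^+.$$

**Definition 2.2.** A *local smoothing* is a family of convex functions $\varphi_\varepsilon\in C^\infty(\mathbb R)$ such that, for some constant $\Lambda$,
$$\varphi_\varepsilon(w)=w^+\ \text{ for }|w|\ge\varepsilon,\qquad \varphi_\varepsilon''\le\Lambda/\varepsilon.$$
The corresponding generator in Example 2.1 is
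$$f_\varepsilon(Z,t)=-\theta(t)'Z+\alpha\varphi_\varepsilon(\theta(t)'Z).\tag{2.2}$$

Convolution with a rescaled even mollifier supported in $[-1,1]$ is an example. For every local smoothing, $f\le f_\varepsilon\le f+\varepsilon$.

### 2.2 Backward formulation of the problem

Let $X_0^\xi$ be the initial value of the solution of (2.1) with $X(T)=\xi$, and put $U=\{\xi\in L^2:\xi\ge0\}$. By (H4), the wealth stays nonnegative when $\xi\in U$. Given an initial wealth $y>0$ and a mean level $c>0$, the problem is
$$V=\min\{E\xi^2-c^2:\ \xi\in U,\ E\xi=c,\ X_0^\xi\le y\}.\tag{2.3}$$
We use two further conditions.

(H5) Some $\xi^o\in U$ satisfies $E\xi^o=c$ and $X_0^{\xi^o}<y$.

(H6) $y<X_0^c$.

Under (H1)–(H5), the admissible set is nonempty, closed and convex in $L^2$. So (2.3) has a unique solution $\xi^*$, with portfolio $Z^*$. For a generator $f_\varepsilon$ we write $X_0^{\varepsilon,\xi}$, $V_\varepsilon$, $\xi_\varepsilon$ and $Z^\varepsilon$.

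If $f$ is differentiable along the solution $(X,Z)$ with terminal value $\xi$, the *adjoint process* of $\xi$ is defined by
$$dq=q\,[f_X(X,Z,t)\,dt+f_Z(X,Z,t)'dW],\qquad q(0)=1.$$

**Lemma 2.3** ([8, Section 3 and Corollary 4.2]). *Assume (H1)–(H4), and let $f$ be continuously differentiable in $(X,Z)$. Then $\xi\mapsto X_0^\xi$ is convex, with Gâteaux gradient $q(T)$. If (H5) and (H6) also hold, then $X_0^{\xi^*}=y$ and there are $\lambda>0$ and $\gamma\in\mathbb R$ such that $\xi=\xi^*$ satisfies*
$$\xi=(\gamma-\lambda q(T))^+.\tag{2.4}$$

Continuity in $t$ is also assumed in [8], but its proofs do not use it.

Suppose that any $\xi$ and its own adjoint satisfy (2.4) with $\lambda>0$. Then $E[(\xi-\gamma+\lambda q(T))(\eta-\xi)]\ge0$ for all $\eta\in U$. Hence $\xi$ is the unique minimizer over $U$ of the strictly convex functional
$$\eta\mapsto E(\gamma-\eta)^2+2\lambda X_0^\eta.\tag{2.5}$$

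From now on $\varepsilon$ is sufficiently small, and $C$ denotes positive constants independent of $\varepsilon$. We write $A\asymp B$ when $B/C\le A\le CB$.

## 3 Upper bounds for the smoothing error

**Theorem 3.1.** *Let $f$ satisfy (H1)–(H5). Let $f_\varepsilon$ satisfy (H1)–(H4) and $|f_\varepsilon-f|\le\varepsilon$. Then*
$$|V_\varepsilon-V|\le C\varepsilon,\qquad\|\xi_\varepsilon-\xi^*\|_2+\|Z^\varepsilon-Z^*\|\le C\sqrt\varepsilon.$$
*If moreover $f_\varepsilon(X,Z,t)=\varepsilon f_1(X/\varepsilon,Z/\varepsilon,t)$, then for some $k_0$*
$$\sum_{k\ge k_0}2^k\,\|\xi_{2^{-k}}-\xi^*\|_2^2<\infty.\tag{3.1}$$

The scaling condition holds for mollifications of positively homogeneous generators. These include both nonsmooth examples of [8], with random coefficients.

**Proof.** BSDE stability gives $|X_0^{\varepsilon,\xi}-X_0^\xi|\le C\varepsilon$ uniformly in $\xi$. Mixing $\xi^*$ with $\xi^o$, with a weight of order $\varepsilon$ on $\xi^o$, therefore gives an admissible terminal wealth for $f_\varepsilon$. Hence $V_\varepsilon\le V+C\varepsilon$.

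The midpoint $\eta=(\xi_\varepsilon+\xi^*)/2$ satisfies $X_0^\eta\le y+C\varepsilon$ and
$$\operatorname{Var}\eta=\tfrac12(V_\varepsilon+V)-\tfrac14\|\xi_\varepsilon-\xi^*\|_2^2.\tag{3.2}$$
The same mixing gives $V\le\operatorname{Var}\eta+C\varepsilon$. The bounds for $V_\varepsilon$ and $\xi_\varepsilon$ follow, and BSDE stability gives the bound for $Z^\varepsilon$.

Under the scaling condition, $f_\varepsilon$ is jointly convex in $(\varepsilon,X,Z)$ for $\varepsilon\ge0$, with $f_0=f$. By comparison, $\eta$ is admissible for $f_{\varepsilon/2}$. So (3.2) gives
$$\frac{\|\xi_\varepsilon-\xi^*\|_2^2}{2\varepsilon}\le\frac{V_\varepsilon-V}{\varepsilon}-\frac{V_{\varepsilon/2}-V}{\varepsilon/2}.$$
The quotients on the right are bounded, and the sum over $\varepsilon=2^{-k}$ telescopes. ∎

We next remove the bankruptcy prohibition.

**Theorem 3.2.** *In Example 2.1, let $|\theta(\cdot)|$ be bounded away from zero and let $y<c$. Replace $U$ by $L^2$ in (2.3). Then, for every local smoothing,*
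$$\|\xi_\varepsilon-\xi^*\|_2+\|Z^\varepsilon-Z^*\|\le C\varepsilon.$$

**Proof.** The set $\mathcal C=\{\eta\in L^2:X_0^\eta\le0\}$ is a closed convex cone, and the budget constraint reads $\xi\in y+\mathcal C$. Let $\Pi$ be the projection onto $\mathcal C$.

The portfolio $Z=\theta$ produces an element of $\mathcal C$ with positive mean. Thus the Slater condition holds, and $E\Pi(1)=\|\Pi(1)\|_2^2>0$. Put $b^*=(c-y)/E\Pi(1)$. The point of $y+\mathcal C$ nearest to the constant $y+b^*$ has mean $c$, so it is optimal:
$$\xi^*=y+b^*\Pi(1).$$

For $f_\varepsilon$, the multiplier rule gives $\xi_\varepsilon=\gamma-\lambda q^\varepsilon(T)$ with $\lambda\ge0$. The constant $c$ is not affordable. Hence $\lambda>0$, $X_0^{\varepsilon,\xi_\varepsilon}=y$ and $\gamma>c$. The adjoint satisfies $dq^\varepsilon=-q^\varepsilon\kappa\,\theta'dW$, where $\kappa=1-\alpha\varphi_\varepsilon'(\theta'Z^\varepsilon)$.

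Now move every small gain onto the kink:
$$\tilde Z=Z^\varepsilon-\frac{\theta'Z^\varepsilon}{|\theta|^2}\,\theta\,1_{\{|\theta'Z^\varepsilon|<\varepsilon\}},\qquad\tilde\eta=-\int_0^Tf(\tilde Z,t)\,dt+\int_0^T\tilde Z'dW.$$
Then $\tilde\eta\in\mathcal C$, and $h=\xi_\varepsilon-y-\tilde\eta$ satisfies $\|h\|_2\le C\varepsilon$.

We have $f(z,t)\ge-\kappa\theta'z$ for all $z$, with equality at $z=\tilde Z$. Hence $E[q^\varepsilon(T)\eta]\le0$ for $\eta\in\mathcal C$, with equality at $\tilde\eta$. This means that
$$\tilde\eta=\Pi(\tilde\eta+\lambda q^\varepsilon(T))=\Pi(\gamma-y-h).$$
Since $\Pi$ is nonexpansive and positively homogeneous,
$$\|\xi_\varepsilon-y-(\gamma-y)\Pi(1)\|_2\le2\|h\|_2.$$
Taking means gives $|\gamma-y-b^*|\le C\varepsilon$, and the bound for $\xi_\varepsilon$ follows. BSDE stability gives the bound for $Z^\varepsilon$. ∎

## 4 Exact rates under bankruptcy prohibition

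We return to (2.3), for Example 2.1 and a fixed local smoothing, and assume

(H7) $d=1$, $\theta>0$ is constant, and $0<y<c$.

Brownian scaling changes $T$ and $\varepsilon$ only by constant factors, so we may suppose that $(1-\alpha)\theta=1$. Then $f(z)=\max(-z,-\theta z)$. Write $f_\varepsilon(z)=-z+g(z)$. The function $g$ is convex, and for some $a\in(0,1)$ independent of $\varepsilon$,
$$\begin{gathered}0\le-g'\le\theta-1,\qquad 0\le g\le\varepsilon\ \text{ on }[0,\infty),\qquad g=0\ \text{ on }[\varepsilon,\infty),\\ g\ge a\varepsilon\ \text{ and }\ -g'\ge a\ \text{ on }(-\infty,a\varepsilon].\end{gathered}\tag{4.1}$$
To see the second line, note that
$$\varphi_\varepsilon(0)=\int_{-\varepsilon}^0\varphi_\varepsilon'=\int_0^\varepsilon(1-\varphi_\varepsilon').$$
One of the two integrands is at least $1/2$ at the origin, so $g(0)\ge\alpha\varepsilon/(8\Lambda)$. The Lipschitz bound and convexity then allow $a=\alpha/(16\Lambda\theta)$.

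The nonsmooth problem has an explicit solution. Put $q(t)=e^{-W(t)-t/2}$. By comparison, $X_0^\xi\ge E[q(T)\xi]$. Equality holds when $\xi$ is a bounded nondecreasing function of $W(T)$, since its linear hedge is then nonnegative. Thus (H6) holds, and (H5) holds with $\xi^o$ proportional to $1_{\{W(T)>n\}}$ for large $n$.

By Lemma 2.3, the optimum for the linear generator $-z$ is
$$\xi^*=(\gamma^*-\lambda^*q(T))^+,\qquad E\xi^*=c,\qquad E[q(T)\xi^*]=y,$$
as in [2]. It is nondecreasing in $W(T)$, so it is also optimal for $f$. Its portfolio is strictly positive on $[0,T)$ (see (A.3)), so its adjoint is $q$.

The generator $f_\varepsilon$ also satisfies (H1)–(H6). Lemma 2.3 gives $\xi_\varepsilon=(\gamma_\varepsilon-\lambda_\varepsilon q^\varepsilon(T))^+$, where
$$dq^\varepsilon=-\Theta q^\varepsilon dW,\qquad\Theta(t)=1-g'(Z^\varepsilon(t))\in[1,\theta].$$

**Lemma 4.1.** *The pairs $(\gamma_\varepsilon,\lambda_\varepsilon)$ and $(\gamma^*,\lambda^*)$ lie in a fixed rectangle $\mathcal K=[c,C]\times[1/C,C]$.*

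**Proof.** The mean constraint gives $\gamma_\varepsilon,\gamma^*\ge c$. Testing (2.5) with $\eta=\xi^o$ and with $\eta=c+1$ gives
$$2\lambda_\varepsilon(y-X_0^{\varepsilon,\xi^o})\le E(\xi^o)^2,\qquad2\gamma_\varepsilon\le(c+1)^2+2\lambda_\varepsilon X_0^{\varepsilon,c+1}.$$
Finally, $0<V\le V_\varepsilon\le E(\gamma_\varepsilon-\xi_\varepsilon)^2\le\lambda_\varepsilon^2e^{\theta^2T}$. ∎

We first compare $\xi_\varepsilon$ with $\bar\xi=(\gamma_\varepsilon-\lambda_\varepsilon q(T))^+$, which has the same multipliers. Set
$$Y=\log(\lambda_\varepsilon q/\gamma_\varepsilon),\qquad Y^\varepsilon=\log(\lambda_\varepsilon q^\varepsilon/\gamma_\varepsilon),\qquad G=Y-Y^\varepsilon.$$
Then $\bar\xi=\gamma_\varepsilon(1-e^{Y(T)})^+$, $\xi_\varepsilon=\gamma_\varepsilon(1-e^{Y^\varepsilon(T)})^+$, and
$$dG=(\Theta-1)\,dW+\tfrac12(\Theta^2-1)\,dt,\qquad G(0)=0.\tag{4.2}$$

Write $\tau=T-t$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Define $\ell$ and a curve $s$ by
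$$\Phi(-\ell)=2\theta^2\varepsilon/c,\qquad s(\tau)=\ell\sqrt\tau-\tau/2.$$
Then $\ell^2\sim2\log(1/\varepsilon)$ and $\phi(\ell)/\ell\asymp\varepsilon$. On $(0,T]$ we also have
$$\frac{\ell}{4\sqrt\tau}\le s'(\tau)\le\frac{\ell}{2\sqrt\tau}.\tag{4.3}$$
The next lemma shows that the smoothing starts to act near this curve.

**Lemma 4.2.** *There is a constant $K$ such that, $dt\otimes dP$-a.e.:*

*(i) $Z^\varepsilon\ge0$. If $-\ell^2/4\le Y^\varepsilon\le s(\tau)$, then $Z^\varepsilon\ge\varepsilon$, and so $\Theta=1$.*

*(ii) If $Y^\varepsilon\ge s(\tau)+K\sqrt\tau/\ell$, then $Z^\varepsilon\le a\varepsilon$, and so $\Theta\ge1+a$.*

*(iii) If $-\ell^2/4\le\log(\lambda^*q/\gamma^*)\le s(\tau)$, then $Z^*\ge\varepsilon$.*

The proof is in Appendix B. Introduce
$$T_1=\inf\{t:Y(t)\ge s(\tau)\}\wedge T,\qquad T_-=\inf\{t:\min(Y(t),Y^\varepsilon(t))\le-\ell^2/4\},$$
with $\inf\emptyset=\infty$. Put $\tau_1=T-T_1$ and $S=(\sup_tY(t)+T/2)^+$. By Lemma 4.2(i), $Y^\varepsilon=Y$ on $[0,T_1\wedge T_-]$. The definition of $T_1$ and the exponential martingale inequality give
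$$\ell\sqrt{\tau_1}\le S,\qquad P(T_-\le T)\le Ce^{-\ell^4/C}.\tag{4.4}$$
The last bound is smaller than any power of $\varepsilon$, and every exponential moment of $S$ is bounded.

On $\{T_->T\}$, the inequality $Z^\varepsilon<\varepsilon$ can hold only after $T_1$. The same argument applies to $Z^*$ by Lemma 4.2(iii). Hence, for every $1\le m<\infty$,
$$\Big\|\int_0^T\big(1_{\{Z^\varepsilon<\varepsilon\}}+1_{\{Z^*<\varepsilon\}}\big)\,dt\Big\|_m\le C\ell^{-2}.\tag{4.5}$$

For the upper bound we evaluate a Black–Scholes expectation along a process with a different volatility, a device familiar from [4].

**Lemma 4.3.** *For every $1\le m<\infty$, $E|\xi_\varepsilon-\bar\xi|^m\le C\varepsilon\ell^{-2m}$.*

**Proof.** Let $H(x)=((1-e^x)^+)^m$. With $b=(x-\tau/2)/\sqrt\tau$, put
$$M(\tau,x)=\int_0^\infty H(-\sqrt\tau\,w)\,\phi(b+w)\,dw.$$
Then $M(\tau,Y(t))=E[H(Y(T))\mid\mathcal F_t]$ and $M_\tau=\frac12(M_{xx}-M_x)$. As a convolution of log-concave functions, $M$ is log-concave in $x$. Thus $M_{xx}\le M_x^2/M$.

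Let $\beta=1/(2\theta^2)$, and consider the region $x\ge s(\tau)$. There $b\ge\ell-\sqrt\tau\ge\ell/2$, and so $-M_x/M\ge b/\sqrt\tau\ge1/\beta$. Therefore
$$M_{xx}-M_x\le(1+\beta)M_x^2/M.\tag{4.6}$$
In the same region, the bounds $H(-w)\le w^m$ and $\phi(b+w)\le\phi(b)e^{-bw}$ give
$$M\le C\tau^{m/2}\phi(b)\,b^{-m-1}<\mu(\tau):=C\varepsilon\ell^{-2m}(\ell\sqrt\tau)^me^{\ell\sqrt\tau}.\tag{4.7}$$
The function $\mu$ is increasing.

Condition on $\mathcal F_{T_1}$, on the event $\{T_1<T\wedge T_-\}$, and put $\mu_1=\mu(\tau_1)$. Define
$$\Psi(w)=\begin{cases}\beta^{-1}\mu_1(w/\mu_1)^\beta,&0\le w\le\mu_1,\\ w+(\beta^{-1}-1)\mu_1,&w\ge\mu_1.\end{cases}$$
This function is concave, is $C^1$ and piecewise $C^2$ on $(0,\infty)$, and satisfies $\Psi(w)\ge w$. The drift of $\Psi(M(\tau,Y^\varepsilon(t)))$ is
$$\tfrac12\Psi'(M)(\Theta^2-1)(M_{xx}-M_x)+\tfrac12\Psi''(M)\Theta^2M_x^2.$$

We check that it is nonpositive on $[T_1,T\wedge T_-)$. If $Y^\varepsilon\le s(\tau)$, then $\Theta=1$ and concavity suffices. Otherwise $M<\mu_1$ by (4.7), and (4.6) bounds the drift by
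$$\tfrac12\Psi'(M)\frac{M_x^2}{M}\,(2\beta\Theta^2-1-\beta)\le0.$$
The supermartingale property gives
$$E[H(Y^\varepsilon(T))1_{\{T_->T\}}\mid\mathcal F_{T_1}]\le\mu_1/\beta.$$
Also $E[H(Y(T))\mid\mathcal F_{T_1}]\le\mu_1$.

On $\{T_1=T<T_-\}$ we have $\xi_\varepsilon=\bar\xi$. Elsewhere we use $|\xi_\varepsilon-\bar\xi|^m\le\xi_\varepsilon^m+\bar\xi^m$. By (4.4),
$$E|\xi_\varepsilon-\bar\xi|^m\le C\varepsilon\ell^{-2m}E[S^me^S]+CP(T_-\le T)\le C\varepsilon\ell^{-2m}.\qquad∎$$

**Lemma 4.4.** *There is a constant $\delta>0$ such that*
$$P\big(Z^\varepsilon\le a\varepsilon\text{ a.e. on }[T-\delta\ell^{-2},T]\big)\ge\delta,\tag{4.8}$$
$$P\big(\xi_\varepsilon-\bar\xi\ge\delta\ell^{-2}\big)\ge\delta\varepsilon.\tag{4.9}$$

**Proof.** (1) *Reaching the curve.* Put $t_0=T-\ell^{-2}$. Consider the event that $|Y|<|Y(0)|+1$ on $[0,T/2]$ and $1/4<Y<1/2$ on $[T/2,t_0]$. It contains a tube of fixed width around a path of bounded slope. Its probability is therefore at least $1/C$, by the Cameron–Martin formula. On this event $T_1\wedge T_->t_0$, because $s$ increases, $s(\ell^{-2})>1/2$ and $s(T/2)\to\infty$.

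Conditionally on this event, both $Y$ and $Y^\varepsilon$ remain in $(1/8,5/8)$ on $[t_0,T]$ with probability tending to one. For $\tau\le\ell^{-2}/256$ we have $s(\tau)+K\sqrt\tau/\ell<1/8$. So Lemma 4.2(ii) proves (4.8). We also see that
$$A_1=\{t_0<T_1<T\wedge T_-,\ 1/8\le Y(T_1)\le5/8\}\in\mathcal F_{T_1}$$
has probability at least $1/C$. On $A_1$ we have $G(T_1)=0$ and $\ell^{-2}/64\le\tau_1\le\ell^{-2}$.

(2) *Separating the adjoints.* Let $N\ge16K$ be a constant, and put $I=[T_1,T_1+N\ell^{-4}]$. On $A_1$ and for $t\in I$, we have $\ell^{-2}/100\le\tau\le\ell^{-2}$. So (4.3) gives $\ell^2/4\le s'(\tau)\le5\ell^2$.

By Doob's inequality, both $Y$ and $Y^\varepsilon$ stay within $N\ell^{-2}/16$ of $Y(T_1)$ on $I$, except with conditional probability at most $C/N$. When they do, on the second half of $I$ we have
$$Y^\varepsilon-s(\tau)\ge N\ell^{-2}/8-N\ell^{-2}/16\ge K\sqrt\tau/\ell.$$
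By Lemma 4.2(ii), the quadratic variation of $G$ over $I$ is then at least $a^2N\ell^{-4}/2$.

The drift in (4.2) is nonnegative, and the martingale part is a time-changed Brownian motion. So the probability that $G$ accumulates this much quadratic variation without reaching $2\ell^{-2}$ is at most $C/\sqrt N$. Fix $N$ so that the two exceptional probabilities add up to at most $1/2$.

Let $T_2$ be the first time after $T_1$ at which $G=2\ell^{-2}$. We have shown that
$$A_2=A_1\cap\{T_2\in I,\ |Y(T_2)-Y(T_1)|\le N\ell^{-2}\}\in\mathcal F_{T_2}$$
has probability at least $1/C$.

(3) *Recovering with the separation intact.* Consider the martingale
$$h(t)=P(Y(T)<0\mid\mathcal F_t)=\Phi\big(-(Y(t)-\tau/2)/\sqrt\tau\big).$$
On $A_2$ we have $Y(T_2)\le s(T-T_2)+6N\ell^{-2}$, and hence
$$h(T_2)\ge\Phi(-\ell-60N/\ell)\ge\varepsilon/C.\tag{4.10}$$
Moreover $dh=h\nu\,dW$ with $\nu\ge0$. The inequality $\phi(b)\ge b\Phi(-b)$ gives $\nu\ge(Y-\tau/2)/\tau$.

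Put $R=2\theta+1$. Let $T_3$ be the first time after $T_2$ at which $G=\ell^{-2}$ or $Y^\varepsilon=-R$, with $T_3=T$ if there is none. Suppose that $\Theta>1$ at a time in $[T_2,T_3)$. Then $Y>Y^\varepsilon>s(\tau)$ by Lemma 4.2(i), so
$$\nu\ge\ell/\sqrt\tau-1\ge\ell^2/2.$$

Let $\psi(w)=1-\exp(-(\ell^2w-1)/\theta)$. On $[T_2,T_3)$, the drift of $h\psi(G)$ equals
$$h\psi'(G)\Big[\tfrac12(\Theta^2-1)+\nu(\Theta-1)-\frac{\ell^2}{2\theta}(\Theta-1)^2\Big]\ge0.$$
Thus $h\psi(G)$ is a submartingale on $[T_2,T_3]$. It takes values in $[0,1]$ and vanishes when $G=\ell^{-2}$.

On $A_2$ we have $Y^\varepsilon(T_2)\ge0$ and $T-T_2\le\ell^{-2}$. By the exponential martingale inequality, the conditional probability that $Y^\varepsilon$ later reaches $-R$ is at most $e^{-2\ell^2}=o(\varepsilon)$. Optional stopping and (4.10) now give, on $A_2$,
$$P\big(Y(T)<0,\ G(T)\ge\ell^{-2},\ Y^\varepsilon(T)\ge-R\ \big|\ \mathcal F_{T_2}\big)\ge(1-e^{-1/\theta})h(T_2)-o(\varepsilon)\ge\varepsilon/C.$$
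On the event in this probability,
$$\xi_\varepsilon-\bar\xi=\gamma_\varepsilon\big(e^{Y(T)}-e^{Y^\varepsilon(T)}\big)\ge ce^{-R}\ell^{-2}.$$
This proves (4.9). ∎

**Theorem 4.5.** *Consider problem (2.3) for Example 2.1 under (H7), with any local smoothing. Put $L=\log(1/\varepsilon)$. For every $1<m<\infty$, as $\varepsilon\to0$,*
$$\|\xi_\varepsilon-\xi^*\|_m\asymp\frac{\varepsilon^{1/m}}{L},\qquad\|Z^\varepsilon-Z^*\|\asymp\frac{\sqrt\varepsilon}{L},$$
$$\|q^\varepsilon(T)-q(T)\|_m\asymp\frac1{\sqrt L},\qquad V_\varepsilon-V\asymp\frac\varepsilon L.$$

**Proof.** Solving the wealth equation under the measure $q(T)\,dP$ gives
$$y-E[q(T)\xi_\varepsilon]=E\Big[q(T)\int_0^Tg(Z^\varepsilon)\,dt\Big]\asymp\varepsilon\ell^{-2}.\tag{4.11}$$
The upper bound here follows from (4.1) and (4.5). The lower bound follows from (4.1), (4.8) and the inequality $E[q(T)1_A]\ge P(A)^2/E[q(T)^{-1}]$.

(1) *The terminal wealth.* Lemma 4.3 and (4.9) show that $\|\xi_\varepsilon-\bar\xi\|_m\asymp\varepsilon^{1/m}\ell^{-2}$. It remains to show that $\bar\xi-\xi^*$ is of smaller order.

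Let $\Gamma(\gamma,\lambda)=\frac12E[((\gamma-\lambda q(T))^+)^2]$. Its Hessian is the quadratic form
$$(w_1,w_2)\mapsto E\big[(w_1-w_2q(T))^2\,1_{\{\lambda q(T)<\gamma\}}\big],$$
which is uniformly positive definite on $\mathcal K$. Its gradient is $(c,-y)$ at $(\gamma^*,\lambda^*)$ and $(E\bar\xi,-E[q(T)\bar\xi])$ at $(\gamma_\varepsilon,\lambda_\varepsilon)$.

Choose $1<n<m$. Hölder's inequality, (4.11) and Lemma 4.3 give
$$\begin{aligned}|\gamma_\varepsilon-\gamma^*|+|\lambda_\varepsilon-\lambda^*|&\le C\big(|E\bar\xi-c|+|E[q(T)\bar\xi]-y|\big)\\&\le C\big(\|\bar\xi-\xi_\varepsilon\|_n+\varepsilon\ell^{-2}\big)\le C\varepsilon^{1/n}\ell^{-2}.\end{aligned}$$
Hence $\|\bar\xi-\xi^*\|_m=o(\varepsilon^{1/m}\ell^{-2})$.

(2) *The portfolio.* BSDE stability gives $\|Z^\varepsilon-Z^*\|\le C(\|\xi_\varepsilon-\xi^*\|_2+\varepsilon)$. Both wealth processes start at $y$, so subtracting the forward equations gives $\|\xi_\varepsilon-\xi^*\|_2\le C(\|Z^\varepsilon-Z^*\|+\varepsilon)$. Now apply part (1) with $m=2$.

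(3) *The adjoint.* By (4.2), (4.5) and the Burkholder–Davis–Gundy inequality, $\|G(T)\|_n\le C/\ell$ for every finite $n$. The martingale part of $G(T)$ has $L^2$ norm at least $1/(C\ell)$ by (4.8). The drift part has $L^2$ norm $O(\ell^{-2})$. Interpolating $L^2$ between $L^1$ and $L^4$ gives $\|G(T)\|_1\ge1/(C\ell)$.

At time $T$,
$$\min(q,q^\varepsilon)\,|G|\le|q-q^\varepsilon|\le\max(q,q^\varepsilon)\,|G|.$$
Each positive or negative moment of $q(T)$ and $q^\varepsilon(T)$ is bounded uniformly in $\varepsilon$. So Hölder's inequality gives both bounds.

(4) *The variance.* The value $\xi^*$ minimizes $(\gamma^*-w)^2+2\lambda^*q(T)w$ pointwise over $w\ge0$. Since $E\xi_\varepsilon=E\xi^*$, (4.11) yields
$$V_\varepsilon-V\ge2\lambda^*\big(y-E[q(T)\xi_\varepsilon]\big)\ge\varepsilon\ell^{-2}/C.$$
In the other direction, (2.5) for $f_\varepsilon$ gives $V_\varepsilon-V\le2\lambda_\varepsilon(X_0^{\varepsilon,\xi^*}-y)$. Linearizing the difference of the two BSDEs with terminal value $\xi^*$, we get
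$$X_0^{\varepsilon,\xi^*}-y=E\Big[D\int_0^Tg(Z^*)\,dt\Big],$$
where $D$ is the terminal value of a stochastic exponential with integrand bounded by $\theta$. By (4.1) and (4.5), this is at most $C\varepsilon\ell^{-2}$. ∎

## 5 Concluding remarks

Smoothing carries the dual method of [8] to convex Lipschitz wealth equations with an $L^2$ error $O(\sqrt\varepsilon)$. Theorem 4.5 shows that the exponent is optimal, already for constant coefficients. By (3.1), no mollified homogeneous model has an error of order $\sqrt\varepsilon/L^\beta$ with $\beta\le1/2$, and our example has $\beta=1$. The forward component of the FBSDE converges much more slowly: in the example, an accuracy $\delta$ requires $\varepsilon\le\exp(-1/(C\delta^2))$.

The theorem also describes a single smooth market that satisfies all the assumptions of [8]. Under (H7), fix the tax schedule $\varphi_1$, and let $\xi^{(n)}$ be optimal for the data $(ny,nc)$. Scaling gives $\|\xi^{(n)}-n\xi^*\|_2\asymp\sqrt n/\log n$. Thus a bounded change in the tax has an unbounded effect on the optimal terminal wealth as the capital grows.

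The lower bounds concern the local smoothings of Definition 2.2. They do not apply to a scheme that uses the sign of the optimal portfolio in advance, since the linear generator $-z$ gives no error in our example. We have not determined the exact rate for nonlocal smoothings or for the model with a higher borrowing rate.

## Appendix A

**An equation for the portfolio.** Fix $(\gamma,\lambda)\in\mathcal K$. All constants below are uniform on $\mathcal K$.

The function $\vartheta=-f_\varepsilon'$ is nonincreasing, with values in $[1,\theta]$. So $z\mapsto z/\vartheta(z)$ has a smooth increasing inverse $\zeta$ on $[0,\infty)$. Put
$$F(w)=\int_0^w\vartheta(\zeta(r))^2\,dr.$$
Then $w\le\zeta(w)\le\theta w$ and $1\le F'\le\theta^2$, with $F'=1$ on $[\varepsilon,\infty)$. Using $\zeta(w)=w\,\vartheta(\zeta(w))$, one checks by differentiation that
$$F(w)+wF'(w)=2f_\varepsilon(0)-2f_\varepsilon(\zeta(w)).\tag{A.1}$$

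Consider the Cauchy problem
$$v_\tau=\tfrac12\big(F(v)_{xx}+F(v)_x\big),\qquad v(0,x)=\gamma e^x1_{\{x<0\}}.\tag{A.2}$$
We use the following classical fact. If $F$ is smooth and $F'$ lies between two positive constants, then (A.2) has a solution with values in $[0,\gamma]$ that is smooth for $\tau>0$ and takes its initial value continuously at every $x\ne0$. It follows by mollifying the initial value and applying the existence theorem and local Hölder estimates of [11, Chapter V, Theorems 8.1 and 1.1], together with interior Schauder estimates.

With $F(w)=w$, the solution is
$$u(\tau,x)=\gamma e^{x+\tau}\Phi(-b),\qquad b=(x+3\tau/2)/\sqrt\tau.\tag{A.3}$$
This is the linear hedge of $(\gamma-\lambda q(T))^+$, expressed in the variable $x=\log(\lambda q(t)/\gamma)$.

**Comparison.** Let $v_1$ and $v_2$ be a bounded smooth subsolution and supersolution of the equation in (A.2). Suppose that $(v_1-v_2)^+\to0$ a.e. as $\tau\to0$. The difference $F(v_1)-F(v_2)$ has the sign of $v_1-v_2$. So Kato's inequality gives, in distributions,
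$$\partial_\tau(v_1-v_2)^+\le\tfrac12(\partial_{xx}+\partial_x)\big(F(v_1)-F(v_2)\big)^+.$$
Testing with $1/\cosh x$ and applying Gronwall's inequality yields $v_1\le v_2$. The same proof works on $\{x>s(\tau)\}$ if $v_1<v_2$ on the curve $x=s(\tau)$: extend the positive parts by zero.

**A lower barrier.** Let $\mathcal R(w)=\Phi(-w)/\phi(w)$. This ratio decreases and is asymptotic to $1/w$. From (A.3),
$$u(\tau,s(\tau))=\gamma\,\phi(\ell)\,\mathcal R(\ell+\sqrt\tau)\in\big[\tfrac12\gamma\Phi(-\ell),\ \gamma\Phi(-\ell)\big]\subset[\theta^2\varepsilon,\,C\varepsilon].$$
Also $u(\tau,-\ell^2/4)\ge\frac12\gamma e^{-\ell^2/4}\ge\theta^2\varepsilon$. Since $u$ is log-concave in $x$,
$$u\ge\theta^2\varepsilon\quad\text{for }-\ell^2/4\le x\le s(\tau).\tag{A.4}$$

Outside this interval, $u_\tau\ge0$. Indeed,
$$u_\tau=\gamma e^{x+\tau}\Big[\Phi(-b)+\phi(b)\,\frac{x-3\tau/2}{2\tau^{3/2}}\Big].$$
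The bracket is positive for $x\ge s(\tau)\ge3\tau/2$. It tends to $1$ as $x\to-\infty$, uniformly in $\tau\in(0,T]$.

Let $B=F^{-1}$. Then $\theta^{-2}\le B'\le1$, and $B'=1$ on $[\theta^2\varepsilon,\infty)$. At every point, therefore, either $B'(u)=1$ or $u_\tau\ge0$. Hence
$$B(u)_\tau\le u_\tau=\tfrac12(u_{xx}+u_x).$$
Thus $B(u)$ is a subsolution, and $B(u)\le u$ initially. Comparison gives $v\ge B(u)\ge u/\theta^2$. By (A.4),
$$v\ge\varepsilon\quad\text{for }-\ell^2/4\le x\le s(\tau).\tag{A.5}$$

**An upper barrier.** The function $u+\varepsilon$ solves the equation in (A.2), because $F'=1$ on $[\varepsilon,\infty)$. Hence $v\le u+\varepsilon$, and $v<C_1\varepsilon$ on the curve $x=s(\tau)$ for some constant $C_1$.

Fix $\tau_0\in(0,T]$, and put
$$k=\frac{\ell}{2\theta^2\sqrt{\tau_0}},\qquad w(\tau,x)=\theta^2C_1\varepsilon\,e^{-k(x-s(\tau))}.$$
For $\tau\le\tau_0$, (4.3) gives
$$B(w)_\tau\ge\theta^{-2}k\,s'(\tau)\,w\ge\tfrac12k^2w\ge\tfrac12(w_{xx}+w_x).$$
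So $B(w)$ is a supersolution, and it exceeds $v$ on the curve. Comparison on $\{x>s(\tau)\}$ gives $v\le B(w)\le w$ there. Evaluating at $\tau=\tau_0$, which was arbitrary, we obtain
$$v(\tau,x)\le C\varepsilon\exp\Big(-\frac{\ell\,(x-s(\tau))}{2\theta^2\sqrt\tau}\Big)\quad\text{for }x\ge s(\tau).\tag{A.6}$$

## Appendix B

**Proof of Lemma 4.2.** Part (iii) is (A.4) for $(\gamma^*,\lambda^*)$. For the other parts, take $(\gamma,\lambda)=(\gamma_\varepsilon,\lambda_\varepsilon)$ and define
$$\Xi(\tau,x)=\tau f_\varepsilon(0)+\int_x^\infty v(\tau,r)\,dr.$$
By (A.6), the integral converges, and $\Xi(\tau,x)\to\gamma(1-e^x)^+$ locally uniformly as $\tau\to0$. Integrate (A.2) over $(x,\infty)$ against a smooth cutoff, and remove the cutoff using (A.6). This gives
$$\Xi_\tau=f_\varepsilon(0)-\tfrac12\big(F(v)_x+F(v)\big).$$

Let $\hat Y$ solve
$$d\hat Y=-\hat\Theta\,dW-\tfrac12\hat\Theta^2dt,\qquad\hat\Theta=\vartheta\big(\zeta(v(\tau,\hat Y))\big),\qquad\hat Y(0)=\log(\lambda/\gamma).$$
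The coefficients are bounded, and locally Lipschitz for $t<T$. So there is a strong solution, and it extends continuously to $T$.

By Itô's formula, $\hat X=\Xi(\tau,\hat Y)$ has the bounded martingale integrand $\hat Z=\hat\Theta v=\zeta(v)$. By (A.1), its drift is
$$-\Xi_\tau+\tfrac12F'(v)(v-v_x)=-f_\varepsilon(0)+\tfrac12\big(F(v)+vF'(v)\big)=-f_\varepsilon(\hat Z).$$
Thus $(\hat X,\hat Z)$ solves the smoothed wealth equation. Its adjoint is $\hat q=\gamma e^{\hat Y}/\lambda$, and $\hat X(T)=(\gamma-\lambda\hat q(T))^+$.

The minimizer of (2.5) is unique, so $\hat X(T)=\xi_\varepsilon$. Consequently $\hat Y=Y^\varepsilon$ and
$$Z^\varepsilon(t)=\zeta\big(v(\tau,Y^\varepsilon(t))\big).$$
Since $0\le v\le\zeta(v)\le\theta v$, part (i) follows from (A.5). Part (ii) follows from (A.6), once $K$ is so large that $\theta Ce^{-K/(2\theta^2)}\le a$. ∎
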